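# NUMERICAL INTEGRATION WITH V-UNIFORMLY ERGODIC MARKOV CHAINS IN $m$ ROUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mathé bounded the error of the sample mean of a $V$-uniformly ergodic chain on the classes $L^p(V\pi)$. We ask what can be gained if the simulation proceeds in $m$ rounds, each of which may restart the chain at states found earlier. We assume a warm start, a stationary moment of $V$ of order $\kappa\ge1$, and one-step moments of order $q>\kappa$. For integrands with $fV^{-\theta}$ bounded in $L^p(\pi)$, $0\le\theta<\kappa(1-1/p)$, we determine for every $m$ the best exponent of convergence that is valid for all such chains. The lower bound covers nonlinear methods, and a quadrature rule with nonnegative weights matches it up to an arbitrarily small loss in the exponent. For instance, let $\kappa=1$, and let one step increase $V$ by at most a bounded factor. Then the exponent $1-1/p$, $1<p\le2$, extends to $L^p(V^{-b}\pi)$ precisely when $b\le(p-1)(1-1/m)$.

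## 1. Introduction

Let $K$ be a transition kernel that we can simulate, and let $\pi$ be its invariant probability. The usual approximation to $\pi(f)=\int f\,d\pi$ is

$$\vartheta_N(f)=\frac1N\sum_{t=1}^Nf(X_t).$$

For $V$-uniformly ergodic chains with a smoothing property, Mathé [9] proved that $\mathbb E|\vartheta_N(f)-\pi(f)|=O(N^{-1+1/p})$ uniformly on bounded subsets of $L^p(V\pi)$, $1<p\le2$. For chains with a spectral gap and a suitable initial density, Hofstadler [6], improving on Rudolf and Schweizer [11], obtained this rate on $L^p(\pi)$, where it is optimal. Explicit bounds under a drift condition are given in [8].

Our starting point is a gap in [9]. Lemma 1 of that paper solves the Poisson equation in $L^2(V^{-1}\pi)$, but the error bounds concern the much smaller space $L^2(V\pi)$. The sample mean cannot close this gap, since functions in the larger space may have infinite variance. However, $N$ simulation steps need not be spent on one path. We may run some paths, inspect them, and restart where $V$ is large. How far do $m$ such rounds carry us?

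Assume a warm start, $\pi(V^\kappa)<\infty$, and bounded conditional $q$-th moments of $V(X_{t+1})/V(X_t)$ for some $q>\kappa$. On the class $\|fV^{-\theta}\|_{L^p(\pi)}\le1$, $0\le\theta<\kappa(1-1/p)$, we show that the worst-case exponent is

$$\gamma_m=\min\Big\{\frac12,\ \ 1-\frac1p-\frac\theta q,\ \ \sigma_m\Big(1-\frac1p-\frac\theta\kappa\Big)\Big\}.\tag{1}$$

The multiplier $\sigma_m$ is given in (2) below. It equals $m$ if $\kappa=1$, and $1+\kappa^{-1}+\dots+\kappa^{1-m}$ if $q=\infty$.

Restarting at promising states is the splitting method of Kahn and Harris [7]; see [3, 4] for its analysis in rare event simulation. It is folklore there that $m$ well-placed stages reduce the work for a probability $\epsilon$ from $\epsilon^{-1}$ to about $\epsilon^{-1/m}$. Formula (1) shows that the full factor $m$ is unavailable in the worst case when $\kappa>1$ and $m\ge2$.

For stationary means, the closest work is that of Aristoff and Zuckerman [1] and of Webber, Aristoff and Simpson [12]. The latter paper finds the least asymptotic variance of weighted ensemble schemes, for $f^2\le CV$ and with resampling at every step. The former points out that resampling is limited by communication between processors, which is a practical reason to count rounds. Exponents that depend on the number of rounds are known for bandit problems [10]. We know of no such result for integration with Markov chains.

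## 2. Some preliminary definitions

Fix a measurable space $X$, a measurable function $V:X\to[1,\infty)$, an initial distribution $\nu$, and numbers

$$1\le\kappa<q\le\infty,\qquad 1<p\le\infty,\qquad 0\le\theta<\kappa(1-1/p).$$

We write $Pf(x)=\int f(y)K(x,dy)$.

**Definition 1.** For $M\ge1$ and $0<\rho<1$, the class $\mathcal K(M,\rho)$ consists of the kernels $K$ with an invariant probability $\pi$ such that

- (A1) $|P^tf(x)-\pi(f)|\le M\rho^tV(x)$ for all $x$, all $t\ge0$ and all $|f|\le V$;
- (A2) $\pi(V^\kappa)\le M$;
- (A3) $\|V\|_{L^q(K(x,\cdot))}\le MV(x)$ for all $x$;
- (A4) $\nu\le M\pi$ and $\|V\|_{L^q(\nu)}\le M$.

A pair $(K,f)$ is *admissible* if $K\in\mathcal K(M,\rho)$ and $\|fV^{-\theta}\|_{L^p(\pi)}\le1$.

**Remark 1.** Condition (A1) is $V$-uniform ergodicity, under which $\pi(V)$ is always finite. Condition (A3) holds with $q=\infty$ if, for example, $V(x)=e^{a|x|}$ on $\mathbb R^d$ and the steps have bounded length. Condition (A4) is what we call a warm start.

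We add a root $o$ with $V(o)=1$ and $K(o,\cdot)=\nu$. Thus the chain has $X_0=o$ and $X_1\sim\nu$.

**Definition 2.** In each of its rounds, an *$m$-round method* chooses finitely many starting points and path lengths. Each starting point is the root or a state visited in an earlier round. The method then receives conditionally independent paths of $K$ with these starting points and lengths. After round $m$ it returns a number $\vartheta(f)$.

The choices and the output may depend measurably on $f$, on all observations made so far, and on extra randomness. The method knows $V$, $\nu$ and all the parameters, but not $K$. It has *cost $N$* if the expected total number of steps is at most $N$ for every admissible pair.

We study the minimal error

$$e_m(N)=\inf_{\vartheta}\ \sup_{(K,f)\text{ admissible}}\mathbb E|\vartheta(f)-\pi(f)|,$$

where $\vartheta$ runs over the $m$-round methods of cost $N$. The sample mean, with or without burn-in, uses one round.

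To complete (1), put $\beta=(1-1/\kappa)/(1-1/q)$, so that $1-1/\kappa\le\beta<1$. With $1/0=\infty$, define

$$\tau_{m,k}=\sum_{i=0}^k\kappa^{-i}+(m-1-k)(1-\beta)\kappa^{-k},\qquad \tau_m=\min_{0\le k<m}\tau_{m,k},\qquad \sigma_m=\min\{\tau_m,1/\beta\}.\tag{2}$$

**Proposition 1.**

1. $\tau_1=1$ and $\tau_{m+1}\le\min\{\tau_m+1-\beta,\ 1+\tau_m/\kappa\}$.
2. $\sigma_m\ge2-\beta$ for $m\ge2$.
3. If $(m-1-k)\beta\ge1$, then $\tau_{m,k}\ge1/\beta$.
4. If $\kappa=1$ or $q=\infty$, then $\sigma_m=\tau_{m,m-1}=\sum_{i<m}\kappa^{-i}<1/\beta$.

*Proof.* The first claim follows from

$$\tau_{m+1,k}=\tau_{m,k}+(1-\beta)\kappa^{-k},\qquad \tau_{m+1,k+1}=1+\tau_{m,k}/\kappa.$$

The second follows from $1/\kappa\ge1-\beta$ and $1/\beta\ge2-\beta$. The third is immediate for $k=0$, and extends to all $k$ because $1+1/(\beta\kappa)\ge1/\beta$. In the fourth, $1-\beta=1/\kappa$, so $\tau_{m,k}$ dominates the geometric sum term by term. $\square$

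## 3. Records of $V$-uniformly ergodic chains

In this section $q<\infty$ and $K\in\mathcal K(M,\rho)$. We classify paths by the way in which $V$ grows along them, and decide for each class when to restart.

Fix integers $T,\Delta\ge1$ and let $\ell(x)=\lfloor\log_2V(x)\rfloor$. Put $t_0=v_0=0$. As long as such a time exists, let $t_k$ be the first $t\in(t_{k-1},T]$ with $\ell(X_t)\ge v_{k-1}+\Delta$, and put $v_k=\ell(X_{t_k})$. We call the resulting list $(t_k,v_k)_{k=1}^R$ the *skeleton* of the path.

Now fix a possible skeleton. Let $B_k$ be the event that the skeleton of the path begins with the given first $k$ pairs. It belongs to $\mathcal F_{t_k}=\sigma(X_0,\dots,X_{t_k})$.

Put $\Delta'=q\Delta/(q-1)$ and $d_k=v_k-v_{k-1}$, and define

$$a_k=\min\{d_k,\Delta'\},\qquad g_k=q(d_k-a_k),\qquad x_k=a_k+g_k=\max\{d_k,\ q(d_k-\Delta)\}.$$

On a logarithmic scale of probability, $a_k$ is the price of gradual growth and $g_k$ is the price of a jump. Finally, let

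$$c_0=0,\qquad c_k=\max\{c_{k-1}+x_k,\ \kappa v_k\},\qquad c=c_R,\qquad z_k=\sum_{l>k}x_l.$$

**Lemma 1.** *With $C$ depending only on $M$, $q$ and $R$,*

$$\mathbb P(B_k)\le C2^{-c_k},\qquad \mathbb P(B_R\mid\mathcal F_{t_k})\le C2^{-z_k},\qquad 0\le k\le R.$$

*Proof.* The assumptions give $P^tV\le2MV$ on $X$ and $\mathbb EV(X_t)^\kappa\le M^2$. By Markov's inequality,

$$\mathbb P(B_k\mid\mathcal F_{t_{k-1}})\le C2^{-d_k},\qquad \mathbb P(B_k)\le M^22^{-\kappa v_k}.$$

On $B_k$ we also have $V(X_{t_k-1})<2^{v_{k-1}+\Delta}$. Hence (A3), or (A4) at the root, bounds the conditional probability by $M^q2^{-q(d_k-\Delta)}$. It is therefore at most $C2^{-x_k}$, and both claims follow by induction. $\square$

Since $x_k\le qd_k$, we have $\kappa v_R\le c\le qv_R$. So there are $A,D\ge0$ with

$$c=A+D,\qquad v_R=A/\kappa+D/q.\tag{3}$$

The next lemma is the source of the multiplier $\sigma_m$.

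**Lemma 2.** *Let $s=A/\sigma_m+D+m\Delta'$. There are indices $0=k_0\le k_1\le\dots\le k_m=R$ with*

$$c-c_{k_{i-1}}-z_{k_i}\le s,\qquad i=1,\dots,m.\tag{4}$$

*Proof.* For $m=1$ we have $s\ge c$, so assume $m\ge2$. Put $u_k=c-c_k-z_k$. Then $u_R=0$, and $c_{k-1}\ge\kappa v_{k-1}$ gives

$$0\le u_{k-1}-u_k\le(\kappa d_k-x_k)^+\le(\kappa-1)a_k.\tag{5}$$

Let $G_k=\sum_{l>k}g_l$. From $c_k\ge\kappa v_k$ and (3) we obtain

$$u_k+z_k\le\kappa(v_R-v_k)+(1-\kappa/q)D,\qquad v_R-v_k=z_k-(1-1/q)G_k.$$

Put $\lambda=1/(\kappa(1-1/q))$. Then $\beta=(\kappa-1)\lambda$ and $1-\beta=(1-\kappa/q)\lambda$, so

$$G_k\le\beta z_k-\lambda u_k+(1-\beta)D.\tag{6}$$

As $1-\lambda\le\beta\le1/\sigma_m$ and $u_k+z_k\le c$, it follows for $k<R$ that

$$u_k+x_{k+1}\le u_k+G_k+\Delta'\le\beta A+D+\Delta'\le s.\tag{7}$$

The left side of (4) equals $u_{k_{i-1}}+z_{k_{i-1}}-z_{k_i}$. Choose each $k_i$ in turn as large as (4) permits. By (7), the indices increase strictly until they reach $R$. Suppose that $k_m<R$, and write

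$$w_i=s-u_{k_{i-1}},\qquad y_i=z_{k_{i-1}}-z_{k_i},\qquad \hat g_i=g_{k_i+1},\qquad a^*=\sum_{l>k_m}a_l.$$

Maximality and (5) give, for $1\le i\le m$,

$$0\le y_i\le w_i<y_i+\hat g_i+\Delta',\qquad w_i\le w_{i+1}\le\kappa w_i,\qquad 0\le s-w_{m+1}\le(\kappa-1)a^*.\tag{8}$$

Let $Z=z_{k_1}$ and $G=\hat g_2+\dots+\hat g_m$. Using (8), and (6) at $k=k_1$, we find

$$\begin{aligned}
c=u_0+y_1+Z&>s-\hat g_1-\Delta'+Z,\\
\hat g_1+G&\le\beta Z-\lambda(s-w_2)+(1-\beta)D,\\
Z+G&\ge w_2+\dots+w_m+a^*-(m-1)\Delta'.
\end{aligned}$$

Since $(1-\beta)Z+G\ge(1-\beta)(Z+G)$, these inequalities combine to

$$c+(1-\beta)D+m\Delta'>s+\sum_{i=2}^m\big[(1-\beta)w_i+\lambda(w_{i+1}-w_i)\big]+\big[(1-\beta)a^*+\lambda(s-w_{m+1})\big].\tag{9}$$

We claim that the sum over $2\le i\le j$ is at least $(\tau_j-1)w_{j+1}$. This is trivial for $j=1$. If it holds for $j-1$, then the sum up to $j$ is at least

$$(\tau_{j-1}-\beta)w_j+\lambda(w_{j+1}-w_j).$$

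This expression is affine in $w_j\in[w_{j+1}/\kappa,\,w_{j+1}]$. Its values at the endpoints are $\tau_{j-1}w_{j+1}/\kappa$ and $(\tau_{j-1}-\beta)w_{j+1}$. Proposition 1(1) proves the claim.

The last bracket in (9) is at least $(\sigma_m-1)(s-w_{m+1})$. For $\kappa=1$ this holds because $s=w_{m+1}$. For $\kappa>1$, (8) bounds the bracket below by $(s-w_{m+1})/(\kappa-1)$, and $\sigma_m-1\le1/\beta-1\le1/(\kappa-1)$.

Thus (9) yields

$$A+(2-\beta)D+m\Delta'>\sigma_ms\ge A+\sigma_mD+m\Delta',$$

which contradicts Proposition 1(2). $\square$

## 4. Integration in $m$ rounds

**Theorem 1.** *Let $X,V,\nu,\kappa,q,p,\theta$ be as in Section 2, and fix $m,M,\rho$ and $\eta>0$. There is a constant $C$ such that for every $N$ some $m$-round method of cost $N$ satisfies*

$$\big(\mathbb E|\vartheta(f)-\pi(f)|^r\big)^{1/r}\le CN^{-\gamma_m+\eta},\qquad r=\frac1{1-\gamma_m}\in(1,2],$$

*for all admissible pairs. In particular, $e_m(N)\le CN^{-\gamma_m+\eta}$. The method is a quadrature rule whose random nodes and nonnegative weights do not depend on $f$.*

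*Proof.* The assumptions for $q=\infty$ imply those for finite $q$, and $\gamma_m$ is continuous at $q=\infty$. We may therefore assume $q<\infty$. Write $\gamma=\gamma_m$ and $\alpha=1-1/p-\theta/\kappa>0$. For a small $\delta>0$ and an integer $n\ge2$, put

$$T=\Big\lceil\frac{\log n}{\alpha\log(1/\rho)}\Big\rceil,\qquad L=\frac{\log_2n}{\alpha},\qquad \Delta=\lceil\delta\log_2n\rceil.$$

Constants below may depend on $\delta$, but not on $n$, $K$ or $f$.

*Reduction to one skeleton.* Hölder's inequality gives $\|f\|_{L^{1/(1-\alpha)}(\pi)}\le M$. The law of $X_T$ has a $\pi$-density which is bounded by $M$ and lies within $M^2\rho^{T-1}$ of $1$ in $L^1(\pi)$. Therefore

$$|\mathbb Ef(X_T)-\pi(f)|\le C\rho^{\alpha T}\le C/n.$$

Paths with $v_R>L$ have probability at most $CT2^{-L}$. By Hölder's inequality they contribute at most $CT/n$ to $\mathbb E|f(X_T)|$.

The remaining skeletons have $R\le1/(\alpha\delta)$, so their number is bounded by $C(\log n)^C$. For each of them we estimate $\mathbb E[f(X_T)\mathbf 1_S]$, where $S\subset B_R$ is the event that the path has exactly this skeleton. The estimators run in parallel, and we add their outputs.

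*The estimator.* Fix a skeleton and take $k_0,\dots,k_m$ and $s$ from Lemma 2. Put

$$T_i=t_{k_i}\ \ (i<m),\qquad T_m=T,\qquad n_0=1,\qquad n_i=n2^{\lfloor c_{k_{i-1}}\rfloor}\ \ (i\ge1).$$

Start with the family $\mathcal P_0$ consisting of the trivial path at the root. In round $i$, discard the paths of $\mathcal P_{i-1}$ that are not in $B_{k_{i-1}}$. Continue each of the others $n_i/n_{i-1}$ times, independently, up to time $T_i$. This gives the family $\mathcal P_i$. By induction,

$$\mathbb E\sum_{\omega\in\mathcal P_i}\psi(\omega)=n_i\,\mathbb E\big[\psi\mathbf 1_{B_{k_{i-1}}}\big]\tag{10}$$

for every $\mathcal F_{T_i}$-measurable $\psi\ge0$. By Lemma 1, the expected number of steps in a round is at most $CnT$.

For a path functional $\varphi$ that vanishes outside $S$, let

$$Y(\varphi)=n_m^{-1}\sum_{\omega\in\mathcal P_m}\varphi(\omega).$$

*The error.* By (10), $\|Y(\varphi)-\mathbb E\varphi\|_1\le2\|\varphi\|_1$. For square-integrable $\varphi$ let $h_i=\mathbb E[\varphi\mid\mathcal F_{T_i}]$. This function vanishes outside $B_{k_i}$. Hence the sums $n_i^{-1}\sum_{\mathcal P_i}h_i$ form a martingale from $\mathbb E\varphi$ to $Y(\varphi)$.

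By conditional independence and (10), the $i$-th increment has variance at most $\mathbb Eh_i^2/n_i$. The conditional Cauchy–Schwarz inequality and Lemma 1 give $\mathbb Eh_i^2\le C2^{-z_{k_i}}\|\varphi\|_2^2$. So (4) implies

$$\|Y(\varphi)-\mathbb E\varphi\|_2\le C\big(2^{s-c}/n\big)^{1/2}\|\varphi\|_2.$$

We interpolate by the Riesz–Thorin theorem [2, Thm. 1.1.1], as in [9]. Since $r\le p$ and $\mathbb P(S)\le C2^{-c}$,

$$\|Y(\varphi)-\mathbb E\varphi\|_r\le C\big(2^{s-c}/n\big)^{\gamma}\|\varphi\|_r\le Cn^{-\gamma}\,2^{\gamma s-c(1-1/p)}\|\varphi\|_p.$$

Take $\varphi=f(X_T)\mathbf 1_S$. On $S$ we have $V(X_T)<2^{v_R+\Delta}$, so $\|\varphi\|_p\le M2^{\theta(v_R+\Delta)}$. By (3) and (1),

$$c\Big(1-\frac1p\Big)-\theta v_R=A\Big(1-\frac1p-\frac\theta\kappa\Big)+D\Big(1-\frac1p-\frac\theta q\Big)\ge\gamma\Big(\frac A{\sigma_m}+D\Big)=\gamma(s-m\Delta').$$

The error for this skeleton is thus at most $Cn^{-\gamma}2^{\theta\Delta+m\Delta'}$.

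Summing over the skeletons, we obtain cost $Cn(\log n)^C$ and error

$$C(\log n)^Cn^{-\gamma+\delta(\theta+mq/(q-1))}.$$

Choose $\delta$ small, and then $n$ as large as the budget allows. For bounded $N$ the output $0$ suffices. $\square$

## 5. Optimality of the exponent

Our examples climb a ladder and fall back to the origin. Chains built from such excursions are a familiar source of counterexamples; see [5]. Here there are many parallel ladders, and some of their rungs are closed by gates that the method cannot see.

**Definition 3.** A *ladder* consists of heights $W_0=1,W_1,\dots,W_R$, move probabilities $\mu_l>0$, and gate probabilities $\xi_l\in(0,1]$ with $\xi_1=1$. With $\Pi_l=\prod_{i\le l}\mu_i\xi_i$, we require for $1\le l\le R$ that

$$\frac{W_l}{W_{l-1}}\ge2,\qquad \mu_l\frac{W_l}{W_{l-1}}\le1,\qquad \mu_l^{1/q}\frac{W_l}{W_{l-1}}\le2,\qquad \Pi_lW_l^\kappa\le2^\kappa.\tag{11}$$

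Fix $0<\varepsilon\le1/2$. The states are $0$ and the pairs $(y,l)$, with a *label* $y\in\{1,\dots,I\}$ and a *rung* $l\in\{1,\dots,R\}$. Let $\nu=\delta_0$, $V(0)=1$ and $V(y,l)=W_l^{1-\varepsilon}$. Given gates $\chi_l(y)\in\{0,1\}$ with $\chi_1\equiv1$, define $K$ by

$$K\big(0,(y,1)\big)=\mu_1/I,\qquad K\big((y,l-1),(y,l)\big)=\mu_l\chi_l(y),$$

with all remaining mass sent to $0$. Any further states of $X$ are sent to $0$ as well. Let $K^0$ be the same kernel with all moves to the top rung redirected to $0$.

Call the gates *typical* if, for every $l$, the fraction of labels with $\chi_1(y)=\dots=\chi_l(y)=1$ is within a factor $2$ of $\xi_1\cdots\xi_l$. Draw the gates independently with $\mathbb P(\chi_l(y)=1)=\xi_l$. We fix $I$ so large that they are typical with probability at least $9/10$.

**Lemma 3.** *There are $M,\rho$, depending only on $\varepsilon$ and $\kappa$, such that $K,K^0\in\mathcal K(M,\rho)$ whenever the gates are typical. In that case the top rung has invariant mass between $\Pi_R/4$ and $2\Pi_R$ under $K$.*

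*Proof.* Since $\mu_l\le1/2$, we have $K(x,\{0\})\ge1/2$ for all $x$. Thus $\pi(\{0\})\ge1/2$, which gives (A4). By invariance, the mass of rung $l$ lies between $\Pi_l/4$ and $2\Pi_l$. Now (11) gives

$$\pi(V^\kappa)\le1+2^{\kappa+1}\sum_{l\ge1}2^{-\varepsilon\kappa l},\qquad \|V\|_{L^q(K(x,\cdot))}\le3V(x),\qquad PV\le2^{-\varepsilon}V+1.$$

The nonnegative kernel $Q=K-\frac12\delta_0$ satisfies $Q1=1/2$ and $QV\le2^{-\varepsilon}V+1$. Hence $Q^tV\le C2^{-\varepsilon t}V$. Since $(\delta_x-\pi)K^t=(\delta_x-\pi)Q^t$, condition (A1) follows. The same estimates verify (A1)–(A4) for $K^0$. $\square$

**Lemma 4.** *Let $0=l_0\le l_1\le\dots\le l_m<R$, and put*

$$\zeta_i=\prod_{l>l_{i-1}}\xi_l\ \prod_{l_{i-1}<l\le l_i+1}\mu_l.$$

*If $N(\zeta_1+\dots+\zeta_m)\le1/100$, then, with $M,\rho$ from Lemma 3,*

$$e_m(N)\ge\tfrac1{32}\,\Pi_R^{1-1/p}\,W_R^{\theta(1-\varepsilon)}.$$

*Proof.* Let $f=(2\Pi_R)^{-1/p}V^\theta$ on the top rung and $f=0$ elsewhere. This function does not depend on the gates. For typical gates, both $(K,f)$ and $(K^0,f)$ are admissible.

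Run an $m$-round method of cost $N$ on $K$ with random gates. Stop it before any round that would raise the total number of steps above $10N$. Given typical gates, it is stopped with probability at most $1/10$.

Call a label *good* if all its gates are open. Only good labels lead to the top. If the top is reached, there is a first round $i$ in which a good label is visited above rung $l_i$. This visit belongs to a run of upward moves, which begins either at $0$ or at a starting point $(y,l)$ chosen for round $i$.

In the first case the run reaches rung $l_1+1$ on a good label. Given typical gates and the past, a step from $0$ begins such a run with probability at most $2\zeta_1$.

In the second case $i\ge2$. By minimality of $i$, the label $y$ was not visited above rung $l_{i-1}$ before round $i$. Condition on the observations made before that round. Their likelihood factorizes over the gates, so the gates remain independent. If a state $(y,l')$ with $l'\ge2$ has not been visited, its gate enters the likelihood only through factors $1-\mu_{l'}\chi_{l'}(y)$. That gate is therefore open with conditional probability at most $\xi_{l'}$.

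The starting points of round $i$ are chosen before its paths are seen. So for each starting point whose label has not been visited above $l_{i-1}$, the conditional probability that the label is good and the run reaches rung $l_i+1$ is at most $\zeta_i$.

Consequently, the probability that the gates are typical and the top is reached is at most $20N\sum_i\zeta_i\le1/5$. There are thus typical gates for which, with probability at least $1/2$, the method is not stopped and does not reach the top.

For these gates, couple the simulations under $K$ and $K^0$ so that they agree until the top is reached. The two outputs coincide with probability at least $1/2$. The two integrals are $0$ and

$$\pi(f)\ge\tfrac18\,\Pi_R^{1-1/p}W_R^{\theta(1-\varepsilon)}.$$

Hence one of the two mean errors is at least $\pi(f)/4$. $\square$

**Theorem 2.** *Let $\kappa,q,p,\theta$ be as in Section 2, and fix $m$ and $\eta>0$. There are a countable space $X$, a weight $V$, a point mass $\nu$, and constants $M$, $\rho$ and $c_*>0$ such that*

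$$e_m(N)\ge c_*N^{-\gamma_m-\eta}\qquad\text{for all }N\ge1.$$

*Proof.* Since $e_m(N)$ is nonincreasing, it suffices to consider large $N$. For each $N$ we give one construction for each term in (1). The space $X$ is the union of all these finite spaces, joined at $0$. Put $H=(1+\varepsilon)\log_2N$. Lemma 4 applies for large $N$ whenever all $\zeta_i$ are $O(2^{-H})$.

*The first term.* Take $R=I=1$ and $W_1=2$, and let $f$ be the indicator of the top, so that $\pi(f)=\mu_1/(1+\mu_1)$. Compare $\mu_1=1/4$ with $\mu_1=1/4+N^{-1/2}/100$. Each step reveals at most one Bernoulli variable with parameter $\mu_1$. By Pinsker's inequality, two sequences of $10N$ such variables can be coupled to agree with probability at least $9/10$. Stopping the method as above gives $e_m(N)\ge c_*N^{-1/2}$.

*The second term.* Take $R=1$, $\mu_1=2^{-H}$, $W_1=2^{1+H/q}$, and all $l_i=0$. Lemma 4 gives

$$e_m(N)\ge c_*2^{-H(1-1/p-\theta(1-\varepsilon)/q)}.\tag{12}$$

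*The third term.* By Proposition 1, one of the following cases occurs.

- (a) $\sigma_m=\tau_{m,k}<1/\beta$. Put $j=m-1-k$, so that $j\beta<1$. If $\kappa=1$ or $q=\infty$, choose $k=m-1$ and $j=0$.
- (b) $\sigma_m=1/\beta$. Then $\kappa>1$ and $q<\infty$. Put $k=0$ and $j=1/\beta$.

Let $w=\kappa^{-k}$. From bottom to top, the ladder has the following parts.

| Part | Number of rungs | $W_l/W_{l-1}$ | $\mu_l$ | $\xi_l$ |
|---|---|---|---|---|
| I | $\lfloor(1-j\beta)wH/\kappa\rfloor$ | $2$ | $2^{-\kappa}$ | $1$ |
| II | $1$ (none if $j=0$) | $2^{j\beta wH/q}$ | $2^{-j\beta wH}$ | $1$ |
| III | $\lfloor j(1-\beta)wH\rfloor$ | $2$ | $1/2$ | $1$ |
| IV | $\lfloor H\sum_{i=1}^k\kappa^{-i}\rfloor$ | $2$ | $1/2$ | $2^{1-\kappa}$ |

The first three conditions in (11) hold for large $H$. The product $\Pi_lW_l^\kappa$ is constant in Parts I and IV. It falls in Part II and recovers in Part III, up to rounding, because

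$$(1-\kappa/q)\beta=(\kappa-1)(1-\beta).$$

Thus $\Pi_lW_l^\kappa\le1$ for all $l$, and $\Pi_RW_R^\kappa\asymp1$. In both cases,

$$-\log_2\Pi_R=\Big(\sum_{i=0}^k\kappa^{-i}+j(1-\beta)w\Big)H+O(1)=\sigma_mH+O(1).$$

In case (b), Part I is empty and $\mu_1=2^{-H}$, so we take all $l_i=0$.

In case (a), the product of all gate probabilities is of order $2^{-(1-w)H}$. We choose the rungs $l_i$ as follows.

- Let $l_1$ be the end of Part I. Including the next move, the product of the move probabilities is of order $2^{-wH}$. Hence $\zeta_1\asymp2^{-H}$.
- Let $l_2,\dots,l_{j+1}$ divide Parts II and III into $j$ consecutive pieces, each with $\prod\mu_l\asymp2^{-wH}$. This is possible because $j\beta<1$. Again $\zeta_i\asymp2^{-H}$.
- Let the remaining $l_i$ divide Part IV into pieces of $\kappa^{-k}H,\dots,\kappa^{-1}H$ rungs, in this order and up to rounding. From the beginning of the piece of length $\kappa^{-h}H$ to the top, the gate probabilities have a product of order $2^{-(1-\kappa^{-h})H}$. So $\zeta_i\asymp2^{-H}$ here too.

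The last endpoint $l_m$ is taken to be $R-1$ instead of $R$, which does not affect these orders. In both cases Lemma 4 now gives

$$e_m(N)\ge c_*2^{-\sigma_mH(1-1/p-\theta(1-\varepsilon)/\kappa)}.\tag{13}$$

For small $\varepsilon$, the bound $c_*N^{-1/2}$ together with (12) and (13) proves the theorem. $\square$

**Remark 2.** In Theorem 2, the constants $M$ and $\rho$ depend on $\eta$. The two theorems therefore identify $\gamma_m$ as the supremum of the exponents valid for all $X,V,\nu,M,\rho$. They do not determine logarithmic factors, and particular chains may allow faster convergence.

**Remark 3.** Some assumption like (A3) with $q>\kappa$ is needed for further rounds to help. The construction for (12) also works with $q=\kappa$. It then limits every number of rounds to the exponent $1-1/p-\theta/\kappa$.

## 6. Application to particular function classes

We first assume no stationary moment beyond the one implied by $V$-uniform ergodicity. Exponents are understood as in Remark 2.

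**Corollary 1.** *Assume (A1)–(A4) with $\kappa=1$ and $q=\infty$. Let $1<p\le2$ and $0\le b<p-1$. The optimal exponent for $m$ rounds on the unit ball of $L^p(V^{-b}\pi)$ is*

$$\frac1p\min\{p-1,\ m(p-1-b)\}.$$

*It equals $1-1/p$ if and only if $b\le(p-1)(1-1/m)$.*

*Proof.* Insert $\theta=b/p$ and $\sigma_m=m$ in (1). $\square$

Since the unit balls increase with $b$, larger values of $b$ do not admit the exponent $1-1/p$ either. For $p=2$, the largest class in this scale with exponent $1/2$ is $L^2(V^{-1+1/m}\pi)$, and Theorem 1 bounds the root mean square error on it. As $m$ grows, these weights approach the weight $V^{-1}$ of [9, Lemma 1].

**Corollary 2.** *Assume (A1)–(A4) with $\kappa>1$ and $q=\infty$, and let $0\le\theta<\kappa$. The optimal exponent for $m$ rounds on the class $|f|\le V^\theta$ is*

$$\min\Big\{\frac12,\ \frac{\kappa-\theta}{\kappa-1}\,(1-\kappa^{-m})\Big\}.$$

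*On $L^\infty(V)$, the exponent $1/2$ is reached if and only if $\kappa^m\ge2$. If $\theta\ge(\kappa+1)/2$, every additional round strictly increases the exponent.*

*Proof.* Insert $p=\infty$ and Proposition 1(4) in (1). $\square$

**Remark 4.** For finite $q$ and $\kappa>1$, jumps and hidden gates can both matter. On $L^\infty(V)$ with $\kappa=6/5$ and $q=2$, the exponents for $m=1,\dots,5$ are

$$\tfrac16,\quad\tfrac5{18},\quad\tfrac7{18},\quad\tfrac{53}{108},\quad\tfrac12.$$

The value for $m=4$ comes from a ladder in which all four parts are present.

## Conclusion

Under (A1)–(A4), formula (1) gives the optimal worst-case exponent for integration in $m$ rounds. Its three terms come from ordinary sampling noise, from a single rare jump, and from a climb too long to complete in $m$ rounds. When $\kappa=1$ and upward steps of $\log V$ are bounded, Mathé's weight $V$ can be lowered to $V^{-(p-1)(1-1/m)}$ without loss in the exponent, and to no smaller power. The ladder chains used for the third term are not reversible, and we leave the optimal exponent for reversible chains open.
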